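# Asymptotic Normality of the Modified Causal Forest: A Short Proof and the Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on individualized treatment effects with the modified causal forest (*mcf*) rests on a central limit theorem stated by Lechner and Mareckova (2024). This paper gives a short proof of a corrected form of that theorem. The correction is unavoidable: the original statement is false, both for a fixed number of trees and, whatever the number of trees, on part of its range of subsampling rates. For forests that grow faster than every power of the logarithm of the sample size, we determine the exact range up to its boundary. With one covariate it contains the whole original range. The proof conditions on the trees, after which the estimator is a sum of independent variables plus a negligible error.

**Keywords:** Causal machine learning, causal forests, central limit theorem, subsampling

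## 1. Introduction

Causal forests are widely used to learn how treatment effects vary across individuals. Confidence intervals for these effects need a distribution theory. For the *mcf* of Lechner (2018), the main result is Theorem 2 of Lechner and Mareckova (2024, abbreviated as LM24). It asserts that the estimator $\hat\theta$ of the effect $\theta$ at a given point satisfies

$$\frac{\hat\theta-\theta}{\sqrt{Var(\hat\theta)}}\overset{d}{\longrightarrow}N(0,1)\tag{1}$$

whenever

$$\frac12<\beta_1<\beta_2<\frac{p+2}{p}\,\frac{\log(1-\alpha)}{\log\alpha}\,\beta_1.\tag{2}$$

Here $\beta_1,\beta_2\le1$ are subsampling rates, $p$ is the number of covariates, and $\alpha$ controls the balance of the splits. The number of trees is unrestricted.

This paper makes two contributions. The first is a short proof of (1) under a corrected rate condition (Theorem 1). We replace the random denominator of each leaf mean by its conditional expectation plus one. Given the trees, the resulting statistic is a sum of independent variables. Apart from elementary probability, the proof needs only the inequalities of Bernstein, Hoeffding and Berry–Esseen. It uses no earlier result on forests.

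The second contribution explains why we do not prove the theorem as printed: it is false. Theorem 2 gives counterexamples inside (2) and shows that our rate condition cannot be relaxed beyond its boundary.

Section 2 reviews related work and Section 3 sets out the model. Section 4 defines the estimator and states the results. Section 5 concludes. Appendix A contains all proofs.

## 2. Review of asymptotic theory for forests

### 2.1 Asymptotic normality

Mentch and Hooker (2016), Wager and Athey (2018), and Peng, Coleman, and Mentch (2022) treat subsampled forests as U-statistics. Their projection arguments use subsamples that are a vanishing share of the data, which excludes the choice $\beta_2=1$ recommended for the *mcf*. Cattaneo, Klusowski, and Underwood (2023) obtain normality for Mondrian forests, whose partitions do not depend on the data. Our linearization is related to the kernel view of forests in Scornet (2016).

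LM24, revising Lechner and Mareckova (2022), combine covariance bounds for the forest weights with a limit theorem for weakly dependent arrays. Three of their steps do not go through:

- The bias bound treats a leaf and its enclosing ball as comparable in volume, although leaves can be long and thin.
- Their Corollary 1 bounds the forest variance below by the rate of the tree variance, although averaging can change that rate.
- The limit theorem is applied to unnormalized sums whose variance tends to zero, which gives only a degenerate limit.

### 2.2 Geometry of the leaves

Several geometric ideas below are borrowed, and we prove the versions we need. Random splitting as a device for shrinking leaves is due to Meinshausen (2006). The comparison of counts with volumes follows Wager and Walther (2015). The hyperbolic region behind our variance bound comes from the potential nearest neighbours of Lin and Jeon (2006), which Wager and Athey (2018) use for the same purpose.

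Our diameter bound extends the side-length calculations for centred forests in Biau (2012) and Klusowski (2021). Zhang, Ji, and Bradic (2024) and Bettinger, Portier, and Saumard (2026) show that random splitting creates elongated leaves and suboptimal rates. The latter also use the linear regression function at a corner that appears in our counterexamples.

## 3. Causal framework

### 3.1 The potential outcome model

We observe $N=2n$ i.i.d. copies $O_i$ of $O=(X,D,Y)$. The treatment is $D\in\{0,\dots,M-1\}$, the potential outcomes are $Y^d$, and $Y=Y^D$. Write $\mu_d(y)=E(Y^d\mid X=y)$. Fix treatments $m\ne l$ and a point $x\in[0,1]^p$. The target is the individualized average treatment effect (IATE)

$$\theta=\mu_m(x)-\mu_l(x).$$

### 3.2 Identifying and regularity assumptions

We maintain the assumptions of LM24. For every $d$:

1. $Y^d$ is independent of $D$ given $X$, and $P(D=d\mid X)\ge\epsilon>0$.
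2. $X$ is uniform on $[0,1]^p$.
3. The first two conditional moments of $Y^d$ given $X$ are Lipschitz, and $Var(Y^d\mid X=x)>0$.

Section 3.2 of LM24 also assumes that the necessary moments exist. We need $E(|Y|^3\mid X)$ to have finite moments of all orders. This holds if $Y$ has all moments, or if its conditional third moment is bounded.

## 4. Modified Causal Forest

### 4.1 The estimator

The sample is divided once into a training half and an estimation half. Tree $b=1,\dots,B$ receives a training subsample $J_b$ of size $s_1$, an estimation subsample $I_b$ of size $s_2\le n$, and auxiliary randomness $\xi_b$. These draws are i.i.d. across trees and independent of each other and of the data. Subsamples are uniform without replacement. Throughout,

$$s_j\asymp N^{\beta_j},\qquad 1/2<\beta_1<\beta_2\le1.$$

Trees use axis-parallel splits, and $S_b$ denotes the leaf containing $x$.

**DEFINITION 1.** A tree rule is *admissible*, with constants $\alpha\in(0,1/2]$, $\pi\in(0,1]$ and $K$, if it has the following properties.

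- *Honest and symmetric.* The tree depends only on $\xi_b$ and the unordered training subsample.
- *Random-split.* Given that subsample, the earlier splits and the fact that a node is split, each coordinate is chosen with probability at least $\pi/p$.
- *Regular.* Each split sends at least a share $\alpha$ of the node's training observations to each side. The leaf $S_b$ holds at least two training observations, and at most $K$ from some treatment.

LM24 require balance and a minimum leaf size for each treatment separately, which implies our regularity. Their version cannot hold on every sample, since a subsample may miss a treatment. Ours can, for every $\alpha<1/2$.

Let $A_b=1$ if $I_b$ contains observations in $S_b$ with each of the treatments $m$ and $l$, and let $A_b=0$ otherwise. When $A_b=1$, let $T_b$ be the difference of their mean outcomes. The formula in LM24 is undefined when $A_b=0$. We omit such trees, so that each treatment's weights sum to one:

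$$\hat\theta=\frac{\sum_bA_bT_b}{\sum_bA_b},\qquad 0/0:=0.$$

### 4.2 Theoretical guarantees

For $k=1,2$, let $\gamma_k=\gamma_k(\alpha)\in(0,k]$ solve

$$\frac\pi p(1-\alpha)^{k-\gamma}+\Big(1-\frac\pi p\Big)\alpha^{-\gamma}=1.\tag{3}$$

The left side increases strictly in $\gamma$, is below one at $0$, and is at least one at $k$. Hence the root is unique and continuous in $\alpha$.

Suppose that $\log B/\log N\to\beta_3\in[0,\infty]$, which can always be arranged along subsequences. Put $\beta_*=\min\{1,\beta_2+\beta_3\}$. The conditions replacing (2) are

$$\beta_*<(1+\gamma_2)\beta_1+\beta_3,\tag{C1}$$

$$\beta_*<(1+2\gamma_1)\beta_1.\tag{C2}$$

**THEOREM 1.** Let the tree rule be admissible, and let $B$ grow faster than every power of $\log N$. Under (C1),

$$Var(\hat\theta)=N^{\beta_1-\beta_*+o(1)}\qquad\text{and}\qquad\frac{\hat\theta-E\hat\theta}{\sqrt{Var(\hat\theta)}}\overset{d}{\longrightarrow}N(0,1).$$

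If (C2) holds as well, then (1) holds.

For $p=1$ we may take $\pi=1$, so that $\gamma_k=k$ and both conditions are automatic. For $B\ge\sqrt N$, (C1) is automatic and $\beta_*=1$. This gives:

**COROLLARY 1.** Let the rule and $B$ be as in Theorem 1.

(a) If $p=1$, then (1) holds for all $\alpha$ and all $1/2<\beta_1<\beta_2\le1$.

(b) If $B\ge\sqrt N$, normality around $E\hat\theta$ holds on this whole range in every dimension. Moreover, (1) holds when $\beta_1>1/(1+2\gamma_1)$.

The range in (b) is nonempty for every $\alpha$, whereas (2) is empty for small $\alpha$.

### 4.3 Limits of the guarantees

Let $M=2$, $(m,l)=(1,0)$ and $x=0$. Let $X$, a fair coin $D$ and a standard normal variable $U$ be independent. The *linear model* $Y^d=d\sum_{u=1}^pX^{(u)}+U$ and the *null model* $Y^d=U$ both satisfy Section 3.2 and have $\theta=0$.

**THEOREM 2.** The following statements require no growth condition on $B$.

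(a) Let $p\ge2$, $\alpha<1/2$ and $\pi\in(0,1]$. If (C1) or (C2) is strictly reversed, then (1) fails in the linear model for some admissible rule. If $\beta_2>(1+2\gamma_1)\beta_1$, one rule makes it fail for every sequence $B$.

(b) If $\beta_*>(1+2/p)\beta_1$, then (1) fails in the linear model for every admissible rule.

(c) If $p=1$ and $B$ is fixed, then (1) fails in the null model for every admissible rule.

Each part yields counterexamples inside (2). For (a), take

$$p=2,\quad\pi=1,\quad\alpha=0.49,\quad\beta_1=0.54,\quad\beta_2=1.$$

The upper limit in (2) exceeds $1.019$. However, $0.51^{0.59}+0.49^{-0.41}>2$ gives $\gamma_1<0.41$, so $(1+2\gamma_1)\beta_1<0.983$.

For (b), take $p\ge3$, $B\ge\sqrt N$, $\alpha$ near $1/2$, $1/2<\beta_1<p/(p+2)$, and $\beta_2$ slightly above $\beta_1$. Parts (b) and (c) cover every admissible rule, so a stricter definition of regularity does not avoid them.

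## 5. Conclusion

Conditioning on the trees reduces normality of the *mcf* to a classical limit theorem. Whether the limit is centred at the IATE depends on the first two moments of the leaf diameter, whose worst-case exponents solve (3). We do not settle equality in (C1) or (C2), or the validity of (1) when $B$ diverges only polylogarithmically. The separate claims of LM24 about group and population averages are not addressed.

## References

Bettinger, J., Portier, F., & Saumard, A. (2026). Revisiting local regression: Shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Biau, G. (2012). Analysis of a random forests model. *Journal of Machine Learning Research, 13*.

Cattaneo, M. D., Klusowski, J. M., & Underwood, W. G. (2023). Inference with Mondrian random forests. arXiv:2310.09702.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*.

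Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*. arXiv:1805.02587.

Lechner, M. (2018). Modified causal forests for estimating heterogeneous causal effects. arXiv:1812.09487.

Lechner, M., & Mareckova, J. (2022). Modified causal forest. arXiv:2209.03744.

Lechner, M., & Mareckova, J. (2024). Comprehensive causal machine learning. arXiv:2405.10198, version of February 2025.

Lin, Y., & Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association, 101*.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research, 7*.

Mentch, L., & Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research, 17*.

Peng, W., Coleman, T., & Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics, 16*.

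Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Transactions on Information Theory, 62*.

Wager, S., & Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association, 113*.

Wager, S., & Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

Zhang, Y., Ji, W., & Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## Appendix A. Proofs

Inequalities are meant for large $N$, and $C$ denotes a constant that may change between occurrences. We write $f\lessapprox g$ if $f\le(\log N)^Cg$. The volume of a set $Q$ is $|Q|$, and a bar denotes an average over trees. Put

$$r=\frac{s_1}{s_2},\qquad\kappa=\frac1B+\frac{s_2}n,\qquad v=\kappa r=N^{\beta_1-\beta_*+o(1)},\qquad t=\frac{(\log N)^2}{s_1}.$$

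Both $r$ and $v\le2r$ tend to zero at a polynomial rate.

We use three classical inequalities (Hoeffding, 1948; Petrov, 1995).

- *Bernstein.* If $W$ is binomial with mean at most $z$, and $0<\eta<1$, then $P(|W-EW|>\eta z)\le2e^{-\eta^2z/3}$.
- *Hoeffding.* A U-statistic of order $k$ in $n$ i.i.d. variables has variance at most $k/n$ times the variance of its kernel.
- *Berry–Esseen.* If the $Z_i$ are independent and centred with total variance $V>0$, then $\sup_z|P(\sum_iZ_i\le z\sqrt V)-\Phi(z)|\le CV^{-3/2}\sum_iE|Z_i|^3$.

### A.1 Proofs for Theorem 1

Every box that contains $x$ and has volume at most $h$ lies in

$$H_h=\Big\{y\in[0,1]^p:\prod_u|y_u-x_u|\le h\Big\}.$$

The law of a product of uniform variables gives $|H_h|\le2^ph\sum_{j<p}\log^j(1/h)/j!$ for $0<h\le1$. Thus

$$|H_h|\le Ch(\log N)^{p-1}\qquad\text{for all }h\ge1/N.\tag{4}$$

**LEMMA 1 (leaves).** Let $S=S_1$ and $w=1/(1+s_2|S|)$. Then

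$$Ew^2\lessapprox r^2,\qquad P(|S|\le t)\to1,\qquad E\,\mathrm{diam}(S)^k\le s_1^{-\gamma_k+o(1)}\quad(k=1,2).$$

**Proof:** If $|S|\le h$, two training observations lie in $H_h$. Hence $P(|S|\le h)\le s_1^2|H_h|^2$, and in particular $|S|>0$ almost surely. By (4),

$$Ew^2\le P(s_2|S|\le1)+\sum_{0\le j\le\log_2s_2}4^{-j}P(s_2|S|\le2^{j+1})\lessapprox r^2.$$

Fix $0<\eta<\epsilon$ with $\alpha'=\alpha-2M\eta>0$. Let $n_d(Q)$ count the observations of the training subsample in $Q$ with treatment $d$. Let $G$ be the event that

$$|n_d(Q)/s_1-P(X\in Q,D=d)|\le\eta\max\{|Q|,t\}\quad\text{for all boxes }Q\text{ and all }d.\tag{5}$$

Apply Bernstein's inequality with $\eta/2$ to the $O(N^{2p})$ boxes with corners on the grid of mesh $1/N$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2p/N=o(t)$. Therefore $P(G^c)\le CN^{2p}e^{-\eta^2(\log N)^2/12}$, which is smaller than every power of $1/N$.

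Fix a training subsample in $G$. A node of volume above $t$ has more than $K$ observations from every treatment, so $|S|\le t$. By (5) and regularity, each child of such a node has a share of its volume in $[\alpha',1-\alpha']$.

Follow the nodes $Q_0\supset Q_1\supset\cdots$ containing $x$ until the first index $\tau$ with $|Q_\tau|\le t$. For each $N$, this stopping time is bounded. Let $\ell_j$ be the side length of $Q_j$ along a fixed coordinate, and put $\gamma=\gamma_k(\alpha')$.

A split along that coordinate multiplies $\ell_j^k|Q_j|^{-\gamma}$ by at most $(1-\alpha')^{k-\gamma}\le1$. Any other split multiplies it by at most $(\alpha')^{-\gamma}$. By the random-split property and (3), this process is a supermartingale starting at one. Hence

$$E\ell_\tau^k\le t^\gamma E\big[\ell_\tau^k|Q_\tau|^{-\gamma}\big]\le t^\gamma.$$

Since $S\subset Q_\tau$, summing over coordinates gives $E\,\mathrm{diam}(S)^k\le Ct^\gamma+CP(G^c)$. Finally, let $\eta$ be arbitrarily small. ∎

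**LEMMA 2 (averaging).** Let $\Xi_1,\dots,\Xi_B$ each consist of a uniform size-$s$ subsample of the same $n$ i.i.d. observations, together with auxiliary randomness. Assume that the draws are i.i.d. across $b$ and independent of each other and of the data. Let $\phi$ be a symmetric function of $k\le B$ of the $\Xi_b$ that ignores the order within subsamples. Its average over all $k$-subsets of $\{1,\dots,B\}$ has variance at most $k(1/B+s/n)E\phi^2$.

**Proof:** Given the data, the average is a U-statistic in the $\Xi_b$. Its expected conditional variance is therefore at most $(k/B)E\phi^2$.

Enlarge the union of $k$ subsamples at random to a set of size $\min\{ks,n\}$. This set is uniform. Conditioning on it and the data exhibits $E(\phi\mid\text{data})$ as a U-statistic of that order, with a kernel that is a conditional expectation of $\phi$. Its variance is at most $(ks/n)E\phi^2$. Add the two bounds. ∎

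We now linearize the trees. For a box $S$, put

$$\mu_d(S)=E(Y\mid X\in S,D=d),\qquad\lambda_d(S)=s_2P(X\in S,D=d),\qquad\theta(S)=\mu_m(S)-\mu_l(S).$$

Then $\epsilon s_2|S|\le\lambda_d(S)\le s_2|S|$. If $x\in S$, then also $|\theta(S)-\theta|\le C\,\mathrm{diam}(S)$. Define

$$\omega_b(X,D)=1(X\in S_b)\frac{1(D=m)-1(D=l)}{1+\lambda_D(S_b)},\qquad g_b(O)=\omega_b(X,D)\big(Y-\mu_D(S_b)\big),$$

$$L=\frac1B\sum_b\sum_{i\in I_b}g_b(O_i),\qquad a_b=P(A_b=1\mid S_b).$$

**LEMMA 3 (linearization).** Let $c=c_N$ be bounded constants and $\Delta_b=a_b(\theta(S_b)-c)$. For every sequence $B$,

$$\bar A(\hat\theta-c)=L+\bar\Delta+\bar R,\qquad E\bar R^2\lessapprox rv.\tag{6}$$

Moreover, $E\bar A\to1$ and $Var(\bar A)\lessapprox rv$.

**Proof:** Condition on one leaf $S$ and drop the index $b$. The number $N_d$ of its estimation observations with treatment $d$ is binomial with mean $\lambda_d$. Hence

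$$1-a\le2e^{-\epsilon s_2|S|}\le Cw^2.\tag{7}$$

Let $\Sigma_d$ be the sum of $Y_i-\mu_d(S)$ over these observations. Given the counts, it has mean zero and variance at most $CN_d$. When $A=1$, we have $T=\theta(S)+\Sigma_m/N_m-\Sigma_l/N_l$. The identity in (6) therefore holds with

$$R=(A-a)(\theta(S)-c)+\Sigma_m\Big(\frac A{N_m}-\frac1{1+\lambda_m}\Big)-\Sigma_l\Big(\frac A{N_l}-\frac1{1+\lambda_l}\Big).$$

Each term has conditional mean zero. The first has second moment at most $Cw^2$, by (7). The term containing $\Sigma_d$ has second moment at most

$$Cw^2\Big(E\frac{A(1+\lambda_d-N_d)^2}{N_d}+E[(1-A)N_d]\Big).$$

By Cauchy–Schwarz and (7), the second expectation is at most $(1+\lambda_d)\sqrt{1-a}\le C$. For the first, use $A/N_d\le2/(N_d+1)$ and the binomial bound $E[1/(N_d+1)]\le1/\lambda_d$. It is at most

$$16+4E\frac{(N_d+1-\lambda_d)^2}{N_d+1}=16+4\Big(1-\lambda_d+\lambda_d^2E\frac1{N_d+1}\Big)\le20.$$

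Thus, unconditionally, $ER^2\le CEw^2\lessapprox r^2$. Apply Lemma 2 to the estimation half, given the training half, to obtain $E\bar R^2\le\kappa ER^2\lessapprox rv$.

Finally, $E(1-a)\lessapprox r^2$ by (7). This bounds the second moments of both $A_b-a_b$ and $1-a_b$. Apply Lemma 2 to the former as above, and to the latter on the training half. This gives $Var(\bar A)\lessapprox\kappa r^2=rv$. ∎

**LEMMA 4 (the linear term).** For every sequence $B$, $\sigma^2=EL^2$ satisfies $v\lessapprox\sigma^2\lessapprox v$. If $B$ grows faster than every power of $\log N$, then $L/\sigma\overset{d}{\to}N(0,1)$.

**Proof:** Let $\mathcal F$ be generated by the training half and all $(J_b,I_b,\xi_b)$. Given $\mathcal F$, the statistic $L$ is the sum of the independent centred variables

$$Z_i=\frac1B\sum_{b:\,i\in I_b}g_b(O_i).$$

With inner products taken in $L^2$ of the law of $O$, its conditional variance is

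$$V=\frac1{B^2}\sum_{b,b'}h_{bb'},\qquad h_{bb'}=\#(I_b\cap I_{b'})\,\langle g_b,g_{b'}\rangle.$$

*Upper bounds.* We have $h_{11}=s_2\|g_1\|^2\le Cs_2|S_1|w^2\le Cw$. The overlap $\#(I_1\cap I_2)$ is independent of the leaves. It is hypergeometric, with mean $s_2^2/n\to\infty$ and variance at most its mean. Lemma 1 and Cauchy–Schwarz give

$$Eh_{11}^2\lessapprox r^2,\qquad Eh_{12}^2\lessapprox(rs_2/n)^2.\tag{8}$$

*Lower bounds.* Let $H$ be the intersection of $H_t$ with a fixed ball around $x$ on which $Var(Y^m\mid X)$ is bounded away from zero. By Lemma 1, with probability tending to one, $S_1\subset H$ and $s_2|S_1|\ge1$. On this event $\int_H\omega_1(y,m)\,dy\ge1/(2s_2)$.

Let $g$ and $\omega$ be the expectations of the random functions $g_1$ and $\omega_1$. Since $\omega_1(y,m)\ge0$, we have $\int_H\omega(y,m)\,dy\ge1/(4s_2)$. Also, $g(O)-Y\omega(X,D)$ depends only on $(X,D)$. Hence Cauchy–Schwarz and (4) give

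$$\|g\|^2\ge E\big[Var(Y\mid X,D)\,\omega(X,D)^2\big]\ge\frac1C\int_H\omega(y,m)^2dy\ge\frac1{Cs_2^2|H_t|}\gtrapprox\frac r{s_2}.$$

The functions $g_1,g_2$ are i.i.d. given the training half, so $E\|g_1\|^2\ge E\langle g_1,g_2\rangle\ge\|g\|^2$. Therefore

$$Eh_{11}\gtrapprox r,\qquad Eh_{12}\gtrapprox rs_2/n.\tag{9}$$

Since $\sigma^2=Eh_{11}/B+(1-1/B)Eh_{12}$, the first claim follows.

*Concentration.* Now let $B$ grow as stated. Apply Lemma 2 on the training half to the diagonal and off-diagonal parts of $V$, with $(\xi_b,I_b)$ as auxiliary randomness. By (8) and (9), each part has a ratio of variance to squared mean that is $\lessapprox1/B+s_1/n$. This ratio tends to zero, so $V/\sigma^2\to1$ in probability.

*Third moments.* Put $\Gamma=1+E(|Y|^3\mid X)$, with $O$ independent of the tree. For every $\eta>0$,

$$E|g_1(O)|^3\le CN^\eta E\big[|S_1|w^3\big]+CE\big[\Gamma1(\Gamma>N^\eta)\big]\lessapprox N^\eta r^2/s_2.$$

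Here we used $|S_1|w\le1/s_2$ and the fact that $\Gamma$ has all moments. The number $B_i$ of subsamples containing $i$ is binomial with mean $z=Bs_2/n$, so $EB_i^3\le3(z+z^3)$. Jensen's inequality, given the sets $I_b$, yields

$$\sum_iE|Z_i|^3\le\frac{3n(z+z^3)}{B^3}E|g_1(O)|^3\lessapprox N^\eta\kappa^2r^2=N^\eta v^2.$$

For small $\eta$ this is $o(\sigma^3)$. The Berry–Esseen bound conditional on $\mathcal F$ thus tends to zero in probability. Bounded convergence and Slutsky's lemma complete the proof. ∎

**Proof of Theorem 1:** Choose $c=E[a_1\theta(S_1)]/Ea_1$, so that $E\Delta_1=0$. Lemma 1 gives

$$|c-\theta|\le s_1^{-\gamma_1+o(1)},\qquad E\Delta_1^2\le s_1^{-\gamma_2+o(1)}.$$

By Lemma 2, (C1) and $s_1/n\le v$,

$$E\bar\Delta^2\le(1/B+s_1/n)\,s_1^{-\gamma_2+o(1)}=o(\sigma^2).$$

Thus (6) shows that $F=\bar A(\hat\theta-c)$ satisfies $E(F-L)^2=o(\sigma^2)$.

It remains to remove $\bar A$. Fix $\eta\in(0,1/2)$. On the event $\{\bar A\ge1-\eta\}$ we have $|\hat\theta-c-F|\le2\eta|F|$. By Lemma 3 and Chebyshev's inequality, the complementary event has probability $o(\sigma^2)$.

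Given $\mathcal F$ and all $(X_i,D_i)$, which determine $\bar A$, the second moment of $\hat\theta-c$ is bounded, because the absolute outcome weights sum to at most two. The complementary event therefore contributes $o(\sigma^2)$ to $E(\hat\theta-c-F)^2$. As $\eta$ is arbitrary,

$$E(\hat\theta-c-L)^2=o(\sigma^2).$$

Hence $E\hat\theta=c+o(\sigma)$ and $Var(\hat\theta)/\sigma^2\to1$, and Lemma 4 proves the first assertion. Under (C2), $|c-\theta|=o(\sigma)$, which gives (1). ∎

### A.2 Proofs for Theorem 2

**LEMMA 5.** In the linear model, take $c=0$ in Lemma 3. If (1) holds, then

$$(E\Delta_1)^2\lessapprox v\qquad\text{and}\qquad E\Delta_1^2/B\lessapprox v.$$

**Proof:** Here $\theta(S)$ is half the sum of the side lengths of $S$, so $\Delta_b\ge0$. Write $\rho^2=Var(\hat\theta)$. On the event $\{\hat\theta<-\rho,\ \bar A\ge1/2\}$, (6) gives $L+\bar R\le-\rho/2$. By (1), the probability of this event tends to $\Phi(-1)>0$. Hence $\rho^2\le CE(L+\bar R)^2\lessapprox v$.

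Both $\hat\theta/\rho$ and $(\hat\theta-E\hat\theta)/\rho$ are tight. Therefore $E\hat\theta=O(\rho)$ and $E\hat\theta^2\lessapprox v$. Using (6) again gives $E\bar\Delta^2\lessapprox v$. Since the $\Delta_b$ are nonnegative, $E\bar\Delta^2$ dominates both stated quantities. ∎

**Proof of Theorem 2:** Put $h=1/(s_1(\log N)^p)$. Let $G'$ be the event that the first training subsample has no point in $H_h$. By (4), $P(G')\to1$. On $G'$ every admissible rule has $|S_1|>h$, and thus $a_1\ge1/2$ by (7).

(a) Choose $\alpha'\in(\alpha,1/2)$ so close to $\alpha$ that the reversed inequality persists with $\gamma_k(\alpha')$. Define $G$ by (5), with $\eta$ so small that

$$\frac{\alpha'/2-\eta}{1/2+\eta}\ge\alpha.$$

Consider the following rule. At every node, independently choose coordinate 1 with probability $\pi/p$, and otherwise choose another coordinate uniformly. If the subsample lies in $G$, and the node contains $0$ and has volume above $t$, cut as follows:

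- Along coordinate 1, leave a share $1-\alpha'$ of the volume on the side of $0$.
- Along any other coordinate, leave a share $\alpha'$ on that side.

In all other cases, cut at the sample median, and stop once a node has at most $K=\lceil\max\{4,1/(1-2\alpha)\}\rceil$ observations. By (5), the special cuts are $\alpha$-balanced, even for each treatment separately. The rule is therefore admissible. Any other admissible way of completing the tree would serve equally well.

Fix a subsample in $G\cap G'$. Define $Q_j$ and $\tau$ as in Lemma 1, and let $\ell_j$ be the first side length. With $\gamma=\gamma_k(\alpha')$, the process $\ell_j^k|Q_j|^{-\gamma}$ is now a martingale up to $\tau$. Since $|Q_\tau|\ge\alpha't$, we obtain $E\ell_\tau^k\ge(\alpha't)^\gamma$.

The first side of $S_1$ has length at least $\ell_\tau|S_1|/|Q_\tau|\ge\ell_\tau h/t$. Consequently,

$$E\Delta_1^k\gtrapprox s_1^{-\gamma_k(\alpha')},\qquad k=1,2.$$

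If (1) held, this would contradict Lemma 5, with $k=1$ when (C2) is reversed and with $k=2$ when (C1) is reversed. The last assertion follows from $k=1$, because $v\le2r$ for every $B$.

(b) The longest side of $S_1$ has length at least $|S_1|^{1/p}$. On $G'$ we thus have $\Delta_1\ge h^{1/p}/4$, so $E\Delta_1\gtrapprox s_1^{-1/p}$. By Lemma 5, (1) requires $\beta_*\le(1+2/p)\beta_1$.

(c) Let $W$ be the sum of the squared outcome weights in $\hat\theta$. Given the weights, $\hat\theta$ is $N(0,W)$. If (1) held, then $E\exp(-z^2W/(2EW))\to e^{-z^2/2}$ for every $z$. The continuity theorem for Laplace transforms would give $W/EW\to1$ in probability. We contradict this with two events whose probabilities are bounded away from zero.

First, suppose that $J_1$ has more than $K$ observations from each treatment in $[0,1/s_1]$. Then $S_1\subset[0,1/s_1]$. Outside an event of vanishing probability, $A_1=1$ and this leaf holds at most $1/r$ treated estimation observations. Weights of treated observations are nonnegative in every tree, so $W\ge r/B^2$.

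Second, suppose that none of the $B$ training subsamples has a point in $[0,12B^2/s_1]$. Then every $S_b$ contains this interval. Outside an event of vanishing probability, each $S_b$ holds at least $4B^2/r$ estimation observations from each treatment. Convexity gives $W\le r/(2B^2)$.

These two bounds are incompatible with $W/EW\to1$ in probability. ∎
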